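# An Elementary Proof of the Walk Index Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin, Verbin and Cohen bounded the separation rank of a graph neural network (GNN) with product aggregation, from above and below, by counting walks that start at the boundary of a vertex partition. Their upper bound uses a tensor network representation and a min-cut theorem. Their lower bound uses Hadamard powers of Gram matrices and a vector rearrangement inequality. We give a short proof of both bounds that needs none of these tools. The upper bound becomes a recursion over layers, and its constant improves from 4 to 2. The lower bound becomes the rank of a diagonal matrix. With one further lemma, the method also removes the admissibility restriction from the lower bound and, for depth at least two, determines the generic separation rank between a non-isolated vertex and the rest of the graph.

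## 1 Introduction

A *graph neural network* (*GNN*) combines the features of different vertices by sending messages along edges. How strongly it can couple two groups of vertices should therefore depend on how the groups are connected. One way to measure such coupling is *separation rank* (Beylkin and Mohlenkamp, 2002), which has served the same purpose for convolutional, recurrent and self-attention networks (Cohen and Shashua, 2017; Levine et al., 2018a,b, 2020).

For GNNs with product aggregation, Razin et al. (2023) related separation rank to the *walk index*. At depth $L$, this is the number of walks of length $L-1$ that start at the boundary between the two groups. Their proof, which also appears in Razin (2024), is the only earlier one known to us. For the upper bound, it unrolls the GNN into a tree tensor network, verifies this representation, and applies a min-cut theorem of Levine et al. (2018b). For the lower bound, it constructs inputs on which a Hadamard power of a Gram matrix is invertible, using a determinant expansion and a rearrangement inequality of Levine et al. (2018a).

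This paper replaces these steps with two observations. First, the right quantity to track through the layers is a *one-sided* separation rank, in which only one side of the partition supplies vectors. Weight matrices cannot increase it, so a plain induction gives the upper bound. Second, the polynomial that arises in the lower bound is already diagonal in the monomial basis, so no special evaluation points need to be constructed. Apart from elementary algebra, we use only the fact that a nonzero real polynomial vanishes on a set of Lebesgue measure zero (see Caron and Traynor, 2005).

Sections 2 and 3 fix the setting. Section 4 states the bounds, Section 5 strengthens the lower one, and Section 6 concludes. Appendix A attributes the ideas we borrow, and Appendix B treats directed graphs. The complete proof of the main theorem is in Appendices C.1 and C.2.

## 2 Preliminaries

### 2.1 Notation

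Write $[n]=\{1,\dots,n\}$. Let $G=(V,E)$ be a finite undirected graph with a self-loop at every vertex, and let $N(i)$ be the set of neighbors of $i$, including $i$ itself. Vertex $i$ carries a feature vector $\mathbf x^{(i)}\in\mathbb R^{D_x}$. The tuple of all features is $X$, and $X_S$ is its restriction to $S\subseteq V$.

Fix $I\subseteq V$. We call $I$ and $I^c=V\setminus I$ the two *sides*, and write $S(i)$ for the side containing $i$. The *boundary* of the partition is
$$C_I=\{i\in V: N(i)\not\subseteq S(i)\}.$$
Let $\rho_l(C,T)$ count the walks of length $l$ that start in $C$ and end in $T$. The adjacency matrix $A$ has $A_{ij}=1$ if $j\in N(i)$ and $A_{ij}=0$ otherwise, so $(A^l)_{ij}=\rho_l(\{j\},\{i\})$. The symbol $\odot$ denotes the entrywise product, $\mathbf 1$ is the all-ones vector, and inequalities between vectors are entrywise.

### 2.2 Separation Rank

**Definition 1.** The *separation rank* $\operatorname{sep}(f;I)$ of a real function $f$ of $X$ is the least $R\ge0$ for which there are real functions $g_n,\bar g_n$ with
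$$f(X)=\sum_{n=1}^R g_n(X_I)\,\bar g_n(X_{I^c}).$$
For a function $F(y,z)$ of two groups of variables, $\operatorname{sep}(F)$ denotes its separation rank between $y$ and $z$.

## 3 Graph Neural Networks

A GNN with product aggregation, depth $L\ge1$ and width $D_h$ has weights $\theta=(W^{(1)},\dots,W^{(L)},W^{(o)})$. Here $W^{(1)}\in\mathbb R^{D_h\times D_x}$, $W^{(o)}\in\mathbb R^{1\times D_h}$, and the other matrices are $D_h\times D_h$. The network computes
$$\mathbf h^{(0,i)}=\mathbf x^{(i)},\qquad \mathbf h^{(l,i)}=\bigodot_{j\in N(i)}\bigl(W^{(l)}\mathbf h^{(l-1,j)}\bigr),\qquad f^\theta_T(X)=W^{(o)}\bigodot_{i\in T}\mathbf h^{(L,i)}.$$
The *target set* $T$ is $V$ for graph prediction and $\{t\}$ for prediction at a vertex $t$. In either case, the *walk index* is $\rho_{L-1}(C_I,T)$. We put $D=\min\{D_x,D_h\}$.

## 4 Theoretical Analysis: Walk Index Bounds Without Tensor Networks

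### 4.1 Overview and Implications

The result we reprove is the following.

**Theorem 1** (Razin et al., 2023; informal). *For every $\theta$,*
$$\log\operatorname{sep}(f^\theta_T;I)=O\bigl(\log(D_h)\cdot\rho_{L-1}(C_I,T)\bigr).$$
*For almost every $\theta$ there is a corresponding lower bound, with a different logarithmic factor and with walks counted from an admissible subset of $C_I$.*

Its formal content is Theorems 2 and 3 of that paper. The theorems with the same numbers below imply them for every graph, partition, depth and width.

### 4.2 Formal Presentation

**Theorem 2.** *For all weights $\theta$ and all $t\in V$,*
$$\operatorname{sep}(f^\theta_V;I)\le D_h^{\,2\rho_{L-1}(C_I,V)+1},\qquad \operatorname{sep}(f^\theta_{\{t\}};I)\le D_h^{\,2\rho_{L-1}(C_I,\{t\})}.$$

The original statement has 4 in place of 2.

*Proof sketch (proof in Appendix C.1).* Write each embedding as a sum of terms, each a vector depending on the vertex's own side times a scalar depending on the other side. Weight matrices preserve the number of terms, and aggregation multiplies these numbers. A boundary vertex pays one extra factor of $D_h$ to move vectors across the partition. Unrolling this recursion counts walks from $C_I$. ∎

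**Definition 2** (Razin et al., 2023). For $I'\subseteq I$ and $J'\subseteq I^c$, put
$$a_k=|N(k)\cap I'|,\qquad b_k=|N(k)\cap J'|,\qquad C=\{k\in V: a_k\ge1,\ b_k\ge1\}.\tag{1}$$
A subset $C$ of $C_I$ is *admissible* if it arises from some $I',J'$ with $a_k=b_k=1$ for all $k\in C$.

**Theorem 3.** *For all $\theta$ outside a set of Lebesgue measure zero, the following holds for every target set $T$ and every admissible $C$. With $P=\rho_{L-1}(C,T)$,*
$$\operatorname{sep}(f^\theta_T;I)\ \ge\ \begin{cases}1&\text{if }P=0,\\ D&\text{if }P\ge1,\ L=1,\\ \binom{D+P-1}{P}&\text{if }P\ge1,\ L\ge2.\end{cases}\tag{2}$$

In these three cases, the original lower bounds on $\log\operatorname{sep}(f^\theta_T;I)$ are $0$, $\log D$ and $P\log(1+\frac{D-1}{P})$, maximized over admissible $C$. They follow from (2) because
$$\binom{D+P-1}{P}=\prod_{p=1}^P\Bigl(1+\frac{D-1}{p}\Bigr)\ge\Bigl(1+\frac{D-1}{P}\Bigr)^P.\tag{3}$$

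*Proof sketch (proof in Appendix C.2).* The separation rank of a polynomial is the rank of its coefficient matrix, so one good choice of weights suffices. Let the first weight matrix copy coordinates and all later ones average them. Feed $\mathbf u$ to $I'$, $\mathbf v$ to $J'$ and $\mathbf 1$ to all other vertices. For $L\ge2$ the output is $\phi(\mathbf u)\psi(\mathbf v)\langle\mathbf u,\mathbf v\rangle^P$. The coefficient matrix of $\langle\mathbf u,\mathbf v\rangle^P$ is diagonal, with $\binom{D+P-1}{P}$ nonzero entries. ∎

**Directed edges and multiple edge types.** The same proofs give the extensions that Razin et al. (2023) state for this setting; see Appendix B.

## 5 Application: Lower Bounds From the Entire Boundary

Theorem 2 counts walks from the whole boundary, whereas Theorem 3 counts only those from an admissible part. Working with coefficients lets us remove this mismatch. Theorems 2 and 3 do not depend on this section.

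**Theorem 4.** *Theorem 3 also holds for $C=C_I$, whether or not $C_I$ is admissible.*

*Proof sketch (proof in Appendix C.3).* Take $I'=I$ and $J'=I^c$. The coefficient matrix need not be diagonal any more. However, sorting the factors of the output by $b_k/a_k$ exhibits $\binom{D+P-1}{P}$ rows with distinct leading monomials. ∎

For example, let $L\ge2$, let $P\ge1$ be the walk index, and suppose that $D_x\ge D_h\ge P^2$. Theorems 2 and 4, together with (3), give
$$\tfrac12P\log D_h\ \le\ \log\operatorname{sep}(f^\theta_T;I)\ \le\ (2P+1)\log D_h$$
for almost all $\theta$, with no further condition on the graph or the partition.

The sparsification algorithm of Razin et al. (2023) is built on partitions that split off a single vertex. For these, the new lower bound is exact.

**Corollary 1** (proof in Appendix C.4). *Let $L\ge2$ and $I=\{i\}$, where $i$ has a neighbor other than itself. With $P=\rho_{L-1}(C_I,T)$, almost all $\theta$ satisfy $\operatorname{sep}(f^\theta_T;I)=\binom{D+P-1}{P}$.*

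The gain over Theorem 3 can be large. Take a star with center $t$ and $n\ge1$ leaves, with $I=T=\{t\}$ and $L=2$. A nonempty admissible set consists of $t$ and one leaf, so Theorem 3 gives $\binom{D+1}{2}$. The generic separation rank is $\binom{D+n}{n+1}$.

## 6 Conclusion

### 6.1 Summary

The walk index bounds follow from a recursion for one-sided separation rank and from the multinomial theorem. The recursion halves the constant in the upper bound, and a leading monomial argument extends the lower bound to the entire boundary.

### 6.2 Limitations and Future Work

Like the original theorem, our results concern product aggregation only. The upper and lower bounds also remain far apart when the walk index is much larger than $D$. In the setting of Corollary 1 the slack lies entirely in the upper bound. We do not determine the generic separation rank for general partitions.

## Appendix A: Related Work

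**Separation rank of GNNs.** The setting, the walk index and admissibility are due to Razin et al. (2023). Our recursion reaches the same sum of walk counts as their tensor network cut, without building the network or invoking a cut theorem. In the lower bound we keep their substitution of inputs, a slight variant of their weights, and the standard passage from one weight assignment to almost all. The multinomial expansion also occurs in their proof, following Levine et al. (2020). There it begins a construction of evaluation points, whereas here it finishes the argument.

**Coefficient matrices.** Measuring a polynomial by the rank of its coefficient matrix is standard in algebraic complexity (Nisan, 1991). Lemma 1 below is well known, and versions for convolutional networks appear in Cohen and Shashua (2017) and Razin et al. (2022). We include its proof. Lemma 2 combines two familiar devices: bounding rank through leading monomials (see, e.g., Forbes et al., 2016) and the greedy rule for the fractional knapsack problem (Dantzig, 1957).

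## Appendix B: Extension to Directed Graphs With Multiple Edge Types

Suppose that edges are directed, all self-loops are present, and each layer has one weight matrix per edge type. Read $N(i)$ as the set of incoming neighbors throughout, including in the definitions of $C_I$, $A$ and admissibility.

Rule (a) in Appendix C.1 holds for any matrix, so (4) and (5) are unchanged. Only the inequality $A\mathbf c\ge2\mathbf c$ uses undirectedness. Omitting it gives the upper bound with exponent $\sum_{l=0}^{L-1}\rho_l(C_I,T)$, plus one for graph prediction. For the lower bound, give all edge types the weights chosen in Appendix C.2, and that proof applies unchanged. These are the two directed bounds of Razin et al. (2023).

## Appendix C: Deferred Proofs

### C.1 Proof of Theorem 2

For a side $S$ and a vector-valued polynomial $\mathbf h$ in $X$, define the *one-sided rank* $r_S(\mathbf h)$ as the least $R$ such that
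$$\mathbf h(X)=\sum_{n=1}^R\mathbf g_n(X_S)\,\bar g_n(X_{S^c}),$$
with each $\mathbf g_n$ vector-valued and each $\bar g_n$ scalar-valued. If $\mathbf h$ has a single coordinate, this is its separation rank, for either side. Three rules hold.

- **(a)** $r_S(W\mathbf h)\le r_S(\mathbf h)$ for every matrix $W$: apply $W$ to each $\mathbf g_n$.
- **(b)** $r_S(\mathbf h\odot\mathbf h')\le r_S(\mathbf h)\,r_S(\mathbf h')$: multiply out the two sums.
- **(c)** $r_{S^c}(\mathbf h)\le D_h\,r_S(\mathbf h)$ if $\mathbf h$ has $D_h$ coordinates: rewrite each term $\mathbf g\,\bar g$ as $\sum_{d=1}^{D_h}(\bar g\,\mathbf e_d)\,\langle\mathbf g,\mathbf e_d\rangle$, where the $\mathbf e_d$ are the standard basis vectors.

Let $R_{l,i}=r_{S(i)}(\mathbf h^{(l,i)})$, so that $R_{0,i}=1$, and let $\mathbf c$ be the indicator vector of $C_I$. Split the factors $W^{(l)}\mathbf h^{(l-1,j)}$ of $\mathbf h^{(l,i)}$ into two groups according to the side of $j$. By (a) and (b), the product of each group has rank at most $\prod_jR_{l-1,j}$ on its own side, where $j$ runs over the group. The group opposite to $i$ is present only when $i\in C_I$. In that case apply (c) once to its product, and merge the two products by (b). Hence
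$$R_{l,i}\le D_h^{\,c_i}\prod_{j\in N(i)}R_{l-1,j}.\tag{4}$$
On exponents of $D_h$, this recursion is the map $\mathbf z\mapsto\mathbf c+A\mathbf z$, started at $\mathbf 0$. After $L$ steps,
$$R_{L,i}\le D_h^{\,z_i},\qquad\text{where }\ \mathbf z=\mathbf c+A\mathbf c+\dots+A^{L-1}\mathbf c.\tag{5}$$

Every boundary vertex has at least two neighbors in the boundary: itself and a neighbor on the other side. Thus $A\mathbf c\ge2\mathbf c$. Since $A$ is nonnegative, each summand of $\mathbf z$ is at least twice the previous one, and so
$$z_i\le2\,(A^{L-1}\mathbf c)_i=2\rho_{L-1}(C_I,\{i\}).$$

For vertex prediction, (a) gives $\operatorname{sep}(f^\theta_{\{t\}};I)\le R_{L,t}\le D_h^{\,2\rho_{L-1}(C_I,\{t\})}$. For graph prediction, split the final product by sides as in (4) and apply (a). This gives
$$\operatorname{sep}(f^\theta_V;I)\le D_h\prod_{i\in V}R_{L,i}\le D_h^{\,2\rho_{L-1}(C_I,V)+1}.\qquad∎$$

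### C.2 Proof of Theorem 3

**Lemma 1.** *Let $\mathbf p(y)$ and $\mathbf q(z)$ be finite vectors of real functions, each with linearly independent entries. Then $\operatorname{sep}\bigl(\mathbf p(y)^\top M\mathbf q(z)\bigr)=\operatorname{rank}M$ for every real matrix $M$ of matching size.*

*Proof.* Decomposing $M$ into matrices of rank one gives "$\le$". For the converse, independence says that no nonzero vector is orthogonal to all values of $\mathbf p$. So some values $\mathbf p(y_m)$ form a basis, and likewise some values $\mathbf q(z_n)$. The matrix $\bigl(\mathbf p(y_m)^\top M\mathbf q(z_n)\bigr)_{m,n}$ then has the same rank as $M$. A decomposition of the function into $R$ products writes this matrix as a sum of $R$ matrices of rank at most one. ∎

**One choice of weights suffices.** The output $f^\theta_T(X)$ is a polynomial in $(\theta,X)$. Let $M(\theta)$ be its coefficient matrix, with rows indexed by monomials in $X_I$ and columns by monomials in $X_{I^c}$. Lemma 1 gives $\operatorname{sep}(f^\theta_T;I)=\operatorname{rank}M(\theta)$. The minors of $M(\theta)$ are polynomials in $\theta$, so a minor that is nonzero at one $\theta$ is nonzero at almost every $\theta$. As there are finitely many pairs $(T,C)$, it suffices to prove (2) for one choice of weights.

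**Weights and inputs.** Let $W^{(1)}$ have ones on its main diagonal and zeros elsewhere. Let every entry of $W^{(2)},\dots,W^{(L)},W^{(o)}$ equal $1/D_h$. The network then reads only the first $D$ coordinates of each feature vector.

Take $I',J'$ that witness the admissibility of $C$, with $a_k,b_k$ as in (1). Set the first $D$ coordinates to $\mathbf u\in\mathbb R^D$ on $I'$, to $\mathbf v\in\mathbb R^D$ on $J'$, and to $\mathbf 1$ at all other vertices. Set any remaining coordinates to zero, and call the output $F(\mathbf u,\mathbf v)$. Making the same substitution in a decomposition of $f^\theta_T$ shows that $\operatorname{sep}(f^\theta_T;I)\ge\operatorname{sep}(F)$.

Coordinate $d$ of $\mathbf h^{(1,k)}$ is now $u_d^{a_k}v_d^{b_k}$ for $d\le D$, and zero for $d>D$.

**Case of $L=1$.** Here $F=D_h^{-1}\sum_{d=1}^Du_d^av_d^b$, where $a=\sum_{k\in T}a_k$ and $b=\sum_{k\in T}b_k$. This is nonzero, so $\operatorname{sep}(F)\ge1$. If $P=|C\cap T|\ge1$, then $a,b\ge1$, and Lemma 1 gives $\operatorname{sep}(F)=D$.

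**Case of $L\ge2$.** We have $W^{(2)}\mathbf h^{(1,k)}=s_k\mathbf 1$, where $s_k=D_h^{-1}\sum_{d=1}^Du_d^{a_k}v_d^{b_k}$. The later square weight matrices fix $\mathbf 1$, and $W^{(o)}\mathbf 1=1$. From this point the network therefore only multiplies the scalars $s_k$, taking one copy for each walk of length $L-1$ from $k$ to $T$:
$$F=\prod_{k\in V}s_k^{\,\rho_{L-1}(\{k\},T)}.$$
If $k\notin C$, then $a_k=0$ or $b_k=0$, so $s_k$ is a nonzero polynomial in $\mathbf u$ alone or in $\mathbf v$ alone. Collecting these factors and the constants gives nonzero polynomials $\phi,\psi$ with
$$F=\phi(\mathbf u)\,\psi(\mathbf v)\prod_{k\in C}\Bigl(\sum_{d=1}^Du_d^{a_k}v_d^{b_k}\Bigr)^{\rho_{L-1}(\{k\},T)}.\tag{6}$$
By admissibility, the product over $C$ is $\langle\mathbf u,\mathbf v\rangle^P$. Writing $\mathbf u^{\mathbf m}=\prod_du_d^{m_d}$, the multinomial theorem gives
$$F=\sum_{m_1+\dots+m_D=P}\binom{P}{m_1,\dots,m_D}\,\bigl(\phi(\mathbf u)\mathbf u^{\mathbf m}\bigr)\bigl(\psi(\mathbf v)\mathbf v^{\mathbf m}\bigr).$$
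Distinct monomials remain linearly independent after multiplication by a nonzero polynomial. So Lemma 1 applies with an invertible diagonal matrix, and $\operatorname{sep}(F)$ equals the number of terms, which is $\binom{D+P-1}{P}$. This includes $P=0$, where there is one term. ∎

### C.3 Proof of Theorem 4

Repeat Appendix C.2 with $I'=I$ and $J'=I^c$, for which (1) gives $C=C_I$. The condition $a_k=b_k=1$ was used only after (6), so only the case $L\ge2$, $P\ge1$ remains.

Let $H$ be the product over $C$ in (6). Apply Lemma 1 to the monomials in $\mathbf u$ multiplied by $\phi$ and the monomials in $\mathbf v$ multiplied by $\psi$. It shows that $\operatorname{sep}(F)$ is the rank of the coefficient matrix of $H$. Counted with multiplicity, $H$ has $P$ factors, so the following lemma completes the proof.

**Lemma 2.** *For positive integers $\alpha_1,\beta_1,\dots,\alpha_P,\beta_P$, the coefficient matrix of $H=\prod_{p=1}^P\sum_{d=1}^Du_d^{\alpha_p}v_d^{\beta_p}$ has rank at least $\binom{D+P-1}{P}$.*

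*Proof.* Order the factors so that $\beta_1/\alpha_1\ge\dots\ge\beta_P/\alpha_P$. For a map $\tau:[P]\to[D]$, put
$$\mu_\tau=\prod_pu_{\tau(p)}^{\alpha_p},\qquad\nu_\tau=\prod_pv_{\tau(p)}^{\beta_p},$$
so that $H=\sum_\tau\mu_\tau\nu_\tau$. Viewed as a polynomial in $\mathbf v$, the row indexed by $\mu_\sigma$ is $\sum_{\tau:\,\mu_\tau=\mu_\sigma}\nu_\tau$, and no terms cancel. We claim that if $\sigma$ is nondecreasing, then the lexicographically largest monomial of this row is $\nu_\sigma$.

Suppose that $\mu_\tau=\mu_\sigma$, and fix $d\in[D]$. The sets $K=\{p:\sigma(p)\le d\}$ and $K'=\{p:\tau(p)\le d\}$ satisfy $\sum_K\alpha_p=\sum_{K'}\alpha_p$. Since $K$ is an initial segment of $[P]$, there is a real $\lambda$ such that $\beta_p-\lambda\alpha_p$ is nonnegative on $K$ and nonpositive off $K$. Thus $K$ maximizes $\sum(\beta_p-\lambda\alpha_p)$ among all subsets of $[P]$, which gives $\sum_K\beta_p\ge\sum_{K'}\beta_p$. In other words, for every $d$, the total degree of $\nu_\sigma$ in $v_1,\dots,v_d$ is at least that of $\nu_\tau$. This proves the claim.

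Because all $\beta_p$ are positive, $\sum_K\beta_p$ determines the initial segment $K$. Hence distinct nondecreasing maps $\sigma$ have distinct monomials $\nu_\sigma$. There are $\binom{D+P-1}{P}$ such maps, and rows with distinct leading monomials are linearly independent. ∎

### C.4 Proof of Corollary 1

Theorem 4 gives the lower bound. For the upper bound, note that $C_I=N(i)$ and that $\mathbf x^{(i)}$ enters the network only through $W^{(1)}\mathbf x^{(i)}$. By induction on $l\ge1$, the embedding $\mathbf h^{(l,k)}$ is homogeneous of degree $\rho_l(\{i\},\{k\})$ in the entries of this vector. The output is therefore homogeneous in them of degree
$$\rho_L(\{i\},T)=\rho_{L-1}(N(i),T)=P.$$
Since $\operatorname{rank}W^{(1)}\le D$, these entries are linear combinations of $D$ linear forms in $\mathbf x^{(i)}$. Expanding the output in the monomials of degree $P$ in these forms gives at most $\binom{D+P-1}{P}$ terms, each a function of $\mathbf x^{(i)}$ times a function of $X_{I^c}$. ∎
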